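# A $p^2n^2$ SAMPLE BARRIER FOR TRUNCATED HOSVD INITIALIZATION IN ROBUST TENSOR REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider recovering an $n\times n\times n$ tensor of fixed Tucker rank from $m$ Gaussian measurements, of which a fraction $p$, at fixed locations, have adversarial values. Tong, Ma and Chi proposed a scaled subgradient method started from a truncated higher-order SVD, and left its global convergence open. We show that outliers raise the sample size needed by this approach polynomially above the outlier-free order $n^{3/2}$. Suppose the true factors are uniformly random, the initial factors are stored to $B$ binary places, and $B^2n/p^2\ll m\ll p^2n^2$. We construct outliers under which every method that continues by contracting the sensing tensors with factor matrices needs $\Omega(pn^2/(B^2m))$ iterations to bring the relative error below $0.99$. This holds for all losses, preconditioners and step sizes, and uses no hardness conjecture. Conversely, for condition number $\kappa$ and $p\log(e/p)\ll1/\kappa$, the scaled subgradient method converges from this initialization once $m\gg\kappa^2n^{3/2}+\kappa^4p^2n^2\log^2(e/p)$.

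***Index Terms***— robust low-rank tensor regression, spectral initialization, adversarial outliers, query lower bounds

## 1. INTRODUCTION

Multiway data in imaging and signal processing are often observed through a small number of linear measurements, some of them unreliable. A standard model is

$$y_i=\langle\mathcal A_i,\mathcal X_\star\rangle+s_i,\qquad i=1,\dots,m,\tag{1}$$

where the sensing tensors $\mathcal A_i\in\mathbb R^{n\times n\times n}$ have i.i.d. $N(0,1)$ entries and the outlier vector $s$ has at most $pm$ nonzero entries. The unknown has a Tucker decomposition

$$\mathcal X_\star=(U_\star,V_\star,W_\star)\cdot\mathcal C_\star,$$

with orthonormal $n\times r$ factors and an $r\times r\times r$ core.

Tong, Ma and Chi [1] minimize $f(\mathcal X)=\frac1m\sum_i|\langle\mathcal A_i,\mathcal X\rangle-y_i|$ over the factors by a scaled subgradient method (ScaledSM). For fixed $r$ and $p<1/2$, they prove local convergence in $O(\log(1/\epsilon))$ iterations from $O(n)$ measurements, allowing adversarial outlier values. To start the method, they discard the largest measurements and take a higher-order SVD (HOSVD) of the back-projection of the rest. They leave global convergence to future work.

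Without outliers, HOSVD gives a good start from about $n^{3/2}$ measurements [2, 3]. For matrices of fixed rank and condition number, truncation handles a small constant fraction of outliers with a nearly linear sample size [4]. One might therefore expect the guarantee of [1] to become global at $m\asymp n^{3/2}$.

### 1.1. Our contributions: the price of adversarial values

We show that this expectation is false, and identify the sample size that replaces it. The rank is fixed throughout.

- **A lower bound for the whole procedure.** Let the true factors be random, and let $B^2n/p^2\ll m\ll p^2n^2$. We construct outliers that steer all three HOSVD subspaces to a prescribed subspace, to $B$ binary places. From the rounded start, every *factored method* (Definition 1) needs $\Omega(pn^2/(B^2m))$ iterations. The class includes ScaledSM, alternating minimization and Riemannian Gauss–Newton.
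- **A nearly matching guarantee.** If $p\log(e/p)\ll1/\kappa$, the procedure of [1] converges globally once $m\gg\kappa^2n^{3/2}+\kappa^4p^2n^2\log^2(e/p)$. The second term disappears when the outlier values depend on the design only through the clean measurements.
- **The dependence on conditioning.** For every ground truth, if $n^{-1/2}\ll p\le1/\kappa$ and $n/p^2\ll m\ll\kappa^4p^2n^2$, outliers can keep the initialization outside the basin of [1].

Thus, for bounded $\kappa$ and a small constant $p$, the procedure has a dimension-free iteration count when $m\gg n^2$. With logarithmic precision, it needs polynomially many iterations when $m=n^{\alpha}$ for any $1<\alpha<2$.

### 1.2. Related works

Spectral initialization for tensor regression without outliers is analyzed in [2, 3], and low-degree evidence that $n^{3/2}$ samples are needed is given in [5]. Shen et al. [6] develop an initialization for heavy-tailed random noise. Qin and Zhu [7] study subgradient methods and truncated initialization for tensor trains. We are not aware of an earlier result that exhibits the term $p^2n^2$.

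The closest precedent for our attack is d'Orsi et al. [8], who show that small perturbations correlated with the noise defeat spectral methods for sparse PCA. Their adversary edits every entry of the data matrix. Ours controls at most $pm$ scalar responses and cannot change the design.

Query lower bounds by change of measure were developed for matrix PCA in [9]. See [10] for adaptive matrix sensing and [11] for contraction queries in tensor PCA. Dudeja and Hsu [12] show that third-order asymmetric tensor PCA requires the product of samples, passes and memory to be at least about $n^3$. The scale $n^2/m$ for an uninformed start is therefore expected, and our treatment of the clean measurements follows the idea of [9]. The new point is that a bound of this scale survives a data-dependent initialization that would otherwise solve the problem. To prove this, we must control the initialization precisely while ensuring that the outliers themselves reveal little.

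### 1.3. Paper organization and notation

Section 2 gives the model and the construction. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

**Notation.** We write $\mathcal M_k(\mathcal Y)\in\mathbb R^{n\times n^2}$ for the mode-$k$ matricization, $\times_k$ for the mode-$k$ product, and $G_k(\mathcal Y)=\mathcal M_k(\mathcal Y)\mathcal M_k(\mathcal Y)^\top$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and matrix $O(\cdot)$ terms refer to it. For tensors, $\|\mathcal Y\|$ is the maximum of $\langle\mathcal Y,u\otimes v\otimes w\rangle$ over unit vectors.

Positive constants $c,C$ depend only on $r$ and may change between lines. The constant $c_0=c_0(r)>0$ in our hypotheses is sufficiently small and is chosen last.

## 2. FORMULATION AND PROPOSED OUTLIERS

Let $\mathcal X_\star$ have multilinear rank $(r,r,r)$, and normalize $\|\mathcal X_\star\|_F=1$. Let $\sigma$ be the smallest nonzero singular value among its three matricizations, and let $\kappa$ be the largest singular value divided by $\sigma$. Then $1/(\sqrt r\kappa)\le\sigma\le1/\kappa$.

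We assume $0<p<1/2$ and that $pm$ is an integer. The vector $s$ is supported within a set $S$ of size $pm$ that is fixed before the design is drawn. Its values may depend on the design.

### 2.1. Truncated spectral initialization and factored methods

Let $z$ be $y$ with exactly $pm$ entries of largest magnitude set to zero, and put

$$\mathcal Y=\frac1{\sqrt m}\sum_{i=1}^m z_i\mathcal A_i.$$

The initialization of [1] is the HOSVD of $\mathcal Y/((1-p)\sqrt m)$. Its factors $U_0,V_0,W_0$ are the top $r$ eigenvectors of $G_1(\mathcal Y),G_2(\mathcal Y),G_3(\mathcal Y)$, and its core is $\mathcal C_0=(U_0^\top,V_0^\top,W_0^\top)\cdot\mathcal Y/((1-p)\sqrt m)$. Write $F_0$ for this quadruple and $\mathcal X_0$ for the tensor it represents.

**Definition 1** (Factored method). A factored method with $T$ rounds, precision $B$ and $L$ bits of advice receives:

- the vector $y$;
- the matrices $U_0,V_0,W_0$, with entries rounded to the nearest multiple of $2^{-B}$;
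- a string of $L$ bits that may depend arbitrarily on the data and on $\mathcal X_\star$.

In each round it adaptively chooses $U,V,W\in\mathbb R^{n\times r}$ and receives, for every $i$, the exact contractions

$$(I,V^\top,W^\top)\cdot\mathcal A_i,\qquad(U^\top,I,W^\top)\cdot\mathcal A_i,\qquad(U^\top,V^\top,I)\cdot\mathcal A_i.$$

It finally outputs any tensor $\widehat{\mathcal X}$. Computation, memory and randomization are unrestricted.

One round determines all residuals at the current factors and their derivatives with respect to the factors and core. It therefore supports a step of ScaledSM with any loss and any preconditioner built from this information. A constant number of rounds supports a step of alternating minimization, higher-order orthogonal iteration, or a Riemannian subgradient or Gauss–Newton method.

### 2.2. Proposed outliers

Without outliers, $G_k(\mathcal Y)$ consists of a signal of order $m$, a multiple of the identity of order $n^2$, and fluctuations of order $n^{3/2}$. HOSVD works for $m\ll n^2$ because the identity does not affect eigenvectors. Outliers, however, can move $\mathcal Y$ by about $p\sqrt m$ in a chosen direction. Moving along a noise row of length $n$ changes its squared length by $pn\sqrt m$, which exceeds the signal when $m\ll p^2n^2$. We use one batch of outliers to create such a decoy, and further batches to align the eigenvectors with it.

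**Batches.** Put $J=B+2$. Choose disjoint sets $I_1,\dots,I_J\subset S$ of sizes $m_1=\lfloor pm/8\rfloor$ and $m_j=\lfloor pm/(8J)\rfloor$ for $j\ge2$. The remaining indices form $I_0$, of size $m_0\ge7m/8$, and are left uncorrupted.

Batch $j$ has a *carrier* $\mathcal Z_j$ with $\|\mathcal Z_j\|_F\le1$. We take $\mathcal Z_0=\mathcal X_\star$, and each later carrier is a function of earlier batches. With independent $\xi_i\sim N(0,1)$, define

$$g_i=\langle\mathcal A_i,\mathcal Z_j\rangle+\sqrt{1-\|\mathcal Z_j\|_F^2}\;\xi_i,\qquad i\in I_j.\tag{2}$$

Thus $y_i=g_i$ on $I_0$. For $i\in I_j$ with $j\ge1$, set

$$y_i=\eta_j\sqrt{m/m_j}\;\operatorname{sign}(g_i),\qquad\eta_j=\min\Big\{\tfrac14\sqrt{m_j/m},\ 2^{-j}\Big\}.\tag{3}$$

Every corrupted response has magnitude at most $1/4$.

Let $z^0$ be $(g_i)_{i\in I_0}$ with its $pm$ entries of largest magnitude set to zero, and let $\eta_0=\|z^0\|/\sqrt m$. Define

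$$\mathcal Y_0=\frac1{\sqrt m}\sum_{i\in I_0}z_i^0\mathcal A_i,\qquad\mathcal Y_j=\mathcal Y_{j-1}+\frac1{\sqrt m}\sum_{i\in I_j}y_i\mathcal A_i,\qquad\nu_j=n^2\sum_{l=0}^j\eta_l^2.$$

**The decoy.** Let $P$ project $\mathbb R^n$ onto its first $r$ coordinates, and let $P^\perp=I-P$. Let $\Pi$ keep the tensor entries having at least one index at most $r$, and zero the others. Set

$$\mathcal Z_1=\Pi\mathcal Y_0/(K_0n)\tag{4}$$

if this tensor has Frobenius norm at most $1/2$, and $\mathcal Z_1=0$ otherwise.

**The corrections.** For a tensor $\mathcal T$, put $R_k(\mathcal T)=P^\perp G_k(\mathcal T)P$ and $\mathsf R(\mathcal T)=\max_k\|R_k(\mathcal T)\|$. Let $\mathsf F(\mathcal T)$ be the largest spectral norm among the $3r$ matrix slices obtained by fixing one index at a value at most $r$. For $j\ge2$, set

$$\mathcal D_j=-\frac1{\nu_{j-1}}\sum_{k=1}^3\mathcal Y_{j-1}\times_kR_k(\mathcal Y_{j-1}),\qquad\mathcal Z_j=\frac{\mathcal D_j}{\eta_j\sqrt{m_j}},\tag{5}$$

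provided that

$$\nu_{j-1}\ge\frac{n^2}{100},\qquad\mathsf R(\mathcal Y_{j-1})\le K_12^{-(j-1)}n^{3/2},\qquad\mathsf F(\mathcal Y_{j-1})\le K_2\sqrt n.\tag{6}$$

Otherwise set $\mathcal Z_j=0$. The constants $K_0,K_1,K_2$ depend only on $r$ and are fixed in Section 4.2. Lemma 2 verifies that $\|\mathcal Z_j\|_F\le1$.

The construction takes polynomially many arithmetic operations. It uses only the design, the clean measurements and fresh randomness, and it does not depend on the method being attacked.

## 3. THEORETICAL GUARANTEES

### 3.1. A general lower bound for factored methods

In this subsection, $U_\star,V_\star,W_\star$ are independent, uniformly distributed matrices with orthonormal columns. The core is any fixed tensor of unit Frobenius norm, and may be known to the method. We assume that $B\ge1$ is an integer and

$$\frac{B^2n}{c_0p^2}\le m\le c_0p^2n^2.\tag{7}$$

**Theorem 1** (Iteration lower bound). *Assume (7), and generate the outliers as in Section 2.2. Every factored method with precision $B$ and*

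$$1\le T\le\frac{c_0\,p\,n^2}{B^2m},\qquad L\le\frac{c_0n^2}{m}$$

*satisfies $\|\widehat{\mathcal X}-\mathcal X_\star\|_F\ge0.99$ with probability at least $1-e^{-cn^2/m}$.*

The zero tensor has error $1$, so the method makes almost no progress. The probability exceeds $0.99$ for small $c_0$. The theorem applies already to rank one, where $\kappa=1$. The advice is long enough to specify every step size with $B$ bits, so even tuning with knowledge of $\mathcal X_\star$ does not help.

The proof starts from the following property of the construction.

**Proposition 1** (Steering the initialization). *Assume (7). With probability at least $1-e^{-cn^2/m}$, the outliers of Section 2.2 give $\|\Pi\mathcal Y_0\|_F\le K_0n/2$ and $\|P^\perp u\|\le2^{-B-2}$ for every column $u$ of $U_0,V_0,W_0$.*

After rounding, the initial factors therefore vanish outside their first $r$ rows.

### 3.2. Case study: the sample size of ScaledSM

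Now let $\mathcal X_\star$ be any fixed tensor as in Section 2, and write $\bar p=p\log(e/p)$. Call the outliers *oblivious* if $s$ is a function of the clean measurements $(\langle\mathcal A_i,\mathcal X_\star\rangle)_{i\le m}$ and independent randomness.

**Theorem 2** (Accuracy of the initialization). *Let $m\ge n$. With probability at least $1-Ce^{-cn}$, simultaneously for all $s$ with at most $pm$ nonzero entries,*

$$\|\mathcal X_0-\mathcal X_\star\|_F^2\le C\Big(\frac{n^{3/2}}m+\frac{\bar p\,n}{\sqrt m}+\bar p^2\Big).\tag{8}$$

*For any given oblivious rule, the bound holds with the same probability without the middle term.*

To deduce convergence, we recall the local theory. Take $U_\star,V_\star,W_\star$ to be the left singular vectors of the matricizations, with singular value matrices $\Sigma_1,\Sigma_2,\Sigma_3$. For $F=(U,V,W,\mathcal C)$, the metric of [1, 2] is

$$\begin{aligned}\operatorname{dist}^2(F,F_\star)=\inf_{Q_k\in\mathrm{GL}(r)}\ &\|(UQ_1-U_\star)\Sigma_1\|_F^2+\|(VQ_2-V_\star)\Sigma_2\|_F^2\\&+\|(WQ_3-W_\star)\Sigma_3\|_F^2+\|(Q_1^{-1},Q_2^{-1},Q_3^{-1})\cdot\mathcal C-\mathcal C_\star\|_F^2.\end{aligned}$$

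**Fact 1** ([1, Theorem 1]). *Let $f$ be convex and $L_f$-Lipschitz along differences of multilinear rank at most $2r$. Suppose $f(\mathcal X)-f(\mathcal X_\star)\ge\mu_f\|\mathcal X-\mathcal X_\star\|_F$ for all $\mathcal X$ of multilinear rank at most $r$, and put $\chi=L_f/\mu_f$. If $\operatorname{dist}(F_0,F_\star)\le10^{-3}\sigma/\chi$, then ScaledSM with the geometric step sizes specified there satisfies*

$$\|\mathcal X_t-\mathcal X_\star\|_F\le3\cdot10^{-3}(1-0.016/\chi^2)^{t/2}\sigma/\chi.$$

**Corollary 1** (Global convergence). *Suppose $\bar p\le c_0/\kappa$ and*

$$m\ge c_0^{-1}\big(\kappa^2n^{3/2}+\kappa^4\bar p^2n^2\big).\tag{9}$$

*With probability at least $1-Ce^{-cn}$, for all outlier values on $S$, ScaledSM started from $F_0$ with these step sizes reaches error $\epsilon\sigma$ in $O(\log(1/\epsilon))$ iterations. For an oblivious rule, $m\ge c_0^{-1}\kappa^2n^{3/2}$ suffices.*

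Rounding the factors adds at most $C\sqrt n\,2^{-B}$ to our bound on the initial distance. The corollary therefore also holds at precision $B\ge C\log(n\kappa)$.

For example, take $\kappa=1$, a small constant $p$, $m=n^{1.6}$ and $B=\lceil C\log n\rceil$. With oblivious outliers, such as those simulated in [1], ScaledSM needs $O(\log(1/\epsilon))$ iterations. With adversarial values at the same locations, every factored method needs $\Omega(n^{0.4}/\log^2n)$.

The factor $\kappa^4$ is also necessary for the initialization to reach the basin.

**Theorem 3** (Ill-conditioned tensors). *Suppose*

$$\frac1{c_0\sqrt n}\le p\le\frac1\kappa,\qquad\frac n{c_0p^2}\le m\le c_0\kappa^4p^2n^2.$$

*There are outliers supported in $S$ such that, with probability at least $1-Ce^{-cn}$, both $\|\mathcal X_0-\mathcal X_\star\|_F$ and $\operatorname{dist}(F_0,F_\star)$ are at least $0.9\sigma$.*

Theorem 3 involves no rounding. For $p$ in the range common to it and Corollary 1, and $\kappa p\ge n^{-1/4}$, the two sample thresholds agree up to a factor $O(\log^2(e/p))$.

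## 4. ANALYSIS

### 4.1. Preliminaries

We use standard Gaussian matrix estimates [13]. Let $\mathcal H$ be a standard Gaussian tensor, and let $\Gamma$ be a fixed matrix with $n^2$ rows and rank at most $2rn$. With probability at least $1-Ce^{-cn}$,

$$\|G_k(\mathcal H)-n^2I\|\le Cn^{3/2},\qquad\|\mathcal M_k(\mathcal H)\Gamma\|\le C\sqrt n\,\|\Gamma\|,\qquad\mathsf F(\mathcal H)\le\|\mathcal H\|\le C\sqrt n.\tag{10}$$

We also use concentration on the special orthogonal group [14]. For $n\ge r+2$, a function $h$ of $U_\star$ that is 1-Lipschitz in Frobenius norm satisfies

$$\mathbb P(h>\mathbb Eh+\epsilon)\le2e^{-cn\epsilon^2}.\tag{11}$$

Condition (7) implies $n\ge c_0^{-2}$, $J\le n$, and $m_j\ge n$ for every $j$.

**Lemma 1** (Effect of one batch). *Suppose all $m_j\ge n$. There are standard Gaussian tensors $\mathcal H_j$, each independent of $\mathcal X_\star$ and the earlier batches, such that with probability at least $1-CJe^{-cn}$ we have $\mathcal Y=\mathcal Y_J$ and*

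$$\mathcal Y_0=\eta_0\mathcal H_0+\lambda\mathcal X_\star,\qquad0.1\le\eta_0\le2,\quad|\lambda|\le C\sqrt m,$$

$$\mathcal Y_j=\mathcal Y_{j-1}+\eta_j\mathcal H_j+\theta_j\eta_j\sqrt{m_j}\,\mathcal Z_j,\qquad\tfrac34\le\theta_j\le1\quad(j\ge1).$$

*Proof.* Condition on the past and consider a batch with carrier $\mathcal Z$. Its $g_i$ are i.i.d. $N(0,1)$. Given $g_i$, the vectorized tensor $\mathcal A_i$ has mean $g_i\mathcal Z$ and covariance $I-\mathcal Z\mathcal Z^\top$. Hence, on an extended probability space,

$$\mathcal A_i=\mathcal W_i+(g_i-\omega\langle\mathcal W_i,\mathcal Z\rangle)\mathcal Z,\qquad\omega=\big(1+\sqrt{1-\|\mathcal Z\|_F^2}\big)^{-1},\tag{12}$$

where the $\mathcal W_i$ are standard Gaussian and independent of $g$. For nonzero weights $x=x(g)$, it follows that

$$\sum_ix_i\mathcal A_i=\|x\|\mathcal H+\big(\langle x,g\rangle-\omega\|x\|\langle\mathcal H,\mathcal Z\rangle\big)\mathcal Z,$$

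with $\mathcal H$ standard Gaussian.

For $j\ge1$ this gives $\theta_j=\|g_{I_j}\|_1/m_j-\omega\langle\mathcal H_j,\mathcal Z_j\rangle/\sqrt{m_j}$. This is within $0.04$ of $\sqrt{2/\pi}$ except with probability $Ce^{-cm_j}$.

For $j=0$, note that $\mathbb P(|g_i|>1/4)>0.8$ and $m_0\ge7m/8$. Except with probability $Ce^{-cm}$, at least $0.68m$ clean responses exceed $1/4$ in magnitude, $\|g_{I_0}\|\le2\sqrt m$, and $|\langle\mathcal H_0,\mathcal X_\star\rangle|\le\sqrt m$. Truncation then removes only clean responses, so $\mathcal Y=\mathcal Y_J$. Moreover $0.18/16\le\eta_0^2\le4$ and $|\lambda|\le C\sqrt m$. ∎

The scalars $\lambda,\theta_j$ depend on the noise. We always expand in these scalars before applying (10), and use only their bounds.

For subspaces $\mathsf U,\mathsf V,\mathsf W\subset\mathbb R^n$ of dimension at most $d$, call

$$E=\mathbb R^n\otimes\mathsf V\otimes\mathsf W+\mathsf U\otimes\mathbb R^n\otimes\mathsf W+\mathsf U\otimes\mathsf V\otimes\mathbb R^n$$

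a *$d$-cross*. The projectors onto the three summands commute, so the projector $P_E$ is at most their sum in the semidefinite order.

**Lemma 2** (Corrections are small on every cross). *Assume (7). For every $j\ge2$ and every $d$-cross $E$, deterministically,*

$$\sqrt{m_j}\,\|P_E\mathcal Z_j\|_F\le b_j:=C\sqrt d\,\big(1+2^{-j}\sqrt{J/p}\big).$$

*In particular, $\|\mathcal Z_j\|_F\le1$.*

*Proof.* We may assume (6). Write $\mathcal T=\mathcal Y_{j-1}$ and $R_1=R_1(\mathcal T)$. Since $R_1=R_1P$, only the first $r$ mode-1 slices enter $\mathcal T\times_1R_1$. Therefore

$$\|\mathcal T\times_1R_1\times_2P_{\mathsf V}\|_F\le\|R_1\|\sqrt{rd}\;\mathsf F(\mathcal T),$$

and the same holds with $\times_3P_{\mathsf W}$. Each summand of $E$ restricts mode 2 or mode 3, so this controls the projection of $\mathcal T\times_1R_1$ onto $E$. The other terms of (5) are symmetric.

Using (6), we get $\|P_E\mathcal D_j\|_F\le C2^{-j}\sqrt d$. Dividing by $\eta_j$ proves the first claim. Taking $d=n$ gives $\|\mathcal Z_j\|_F\le CJp^{-1}\sqrt{n/m}\le C\sqrt{c_0}\le1$. ∎

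### 4.2. Proof of Proposition 1

Since $\mathbb E\|PU_\star\|_F\le r/\sqrt n$, inequality (11) gives

$$\max_k\|\mathcal X_\star\times_kP\|_F\le\sqrt{n/m}\tag{13}$$

except with probability $Ce^{-cn^2/m}$. We work on this event, the event of Lemma 1, and the $O(J)$ events of type (10) used below. By (7), the total failure probability is at most $e^{-cn^2/m}$. In this proof, $C$ does not depend on $K_1$ or $K_2$.

**Step 1: the decoy creates a gap.** We have $\|\Pi\mathcal Y_0\|_F\le2\|\Pi\mathcal H_0\|_F+|\lambda|\le Cn$. Choose $K_0$ so that this is at most $K_0n/2$. Then

$$\mathcal Y_1=(I+\delta\Pi)(\eta_0\mathcal H_0+\lambda\mathcal X_\star)+\eta_1\mathcal H_1,\qquad\delta=\frac{\theta_1m_1}{4K_0n\sqrt m}\asymp\frac{p\sqrt m}n,$$

and $\delta\le1$. Put $\Delta=(2\delta+\delta^2)\eta_0^2n^2\asymp pn\sqrt m$. By (7),

$$m+n^{3/2}\le C\sqrt{c_0}\,\Delta,\qquad\Delta\le C\sqrt{c_0}\,n^2.\tag{14}$$

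With $H=\mathcal M_k(\mathcal H_0)$,

$$\mathcal M_k((I+\delta\Pi)\mathcal H_0)=(I+\delta P)H+\delta P^\perp H\Omega,$$

where $\Omega$ is a coordinate projector of rank at most $2rn$. By (10), $\|H\Omega H^\top\|\le Cn$. The Gram matrix of this noise term is thus $n^2(I+\delta P)^2+O(n^{3/2})$.

Again by (10), the cross terms between $\mathcal H_0$ and $\mathcal H_1$ are $O(n^{3/2})$. Those between signal and noise are $O(|\lambda|\sqrt n)=O(n^{3/2})$. With $\mathcal X'=(I+\delta\Pi)\mathcal X_\star$, we obtain

$$G_k(\mathcal Y_1)=\nu_1I+\Delta P+\lambda^2G_k(\mathcal X')+O(n^{3/2}).$$

The signal term has norm $O(m)$. Since $\Pi$ commutes with $\times_kP$, (13) gives $\lambda^2\|G_k(\mathcal X')P\|\le C\sqrt{mn}\le Cn^{3/2}$. It also gives $\mathsf F(\mathcal Y_1)\le C\sqrt n+C|\lambda|\sqrt{n/m}\le C\sqrt n$.

Consequently, for large $K_1,K_2$, the following bounds hold at $j=1$:

$$\begin{aligned}\mathsf R(\mathcal Y_j)&\le K_12^{-j}n^{3/2},\\\mathsf F(\mathcal Y_j)&\le K_2(1-2^{-j})\sqrt n,\\\max_k\|G_k(\mathcal Y_j)-\nu_jI-\Delta P\|&\le K_2(1-2^{-j})(m+n^{3/2}).\end{aligned}\tag{15}$$

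**Step 2: the corrections preserve (15).** Assume (15) at $j-1$. Abbreviate $\mathcal T=\mathcal Y_{j-1}$, $\nu=\nu_{j-1}$, $R_k=R_k(\mathcal T)$, $\mathcal D=\mathcal D_j$ and $\theta=\theta_j$. We have $n^2/100\le\nu\le5n^2$, so test (6) passes and

$$\mathcal Y_j=\mathcal T+\theta\mathcal D+\eta_j\mathcal H_j.$$

For small $c_0$, (14) and (15) give $\|G_k(\mathcal T)-\nu I\|\le\nu/100$. Hence $\|\mathcal M_k(\mathcal T)\|\le3n$. Since each $R_k$ has rank at most $r$,

$$\|\mathcal D\|_F\le C\,\mathsf R(\mathcal T)/n\le CK_12^{-j}\sqrt n\le n.\tag{16}$$

The tensor $\mathcal H_j$ is independent of $\mathcal T$ and $\mathcal D$, and $\eta_j\le2^{-j}$. Thus (10) yields

$$G_k(\mathcal Y_j)=G_k(\mathcal T+\theta\mathcal D)+\eta_j^2n^2I+O(2^{-j}n^{3/2}).\tag{17}$$

We expand $R_1(\mathcal T+\theta\mathcal D)$, writing $M=\mathcal M_1(\mathcal T)$. The other modes are symmetric.

The mode-1 term of $\mathcal D$ has matricization $-\nu^{-1}R_1M$. Since $R_1^\top P=0$, its linear contribution is $-\theta\nu^{-1}R_1MM^\top P$. Added to $R_1$, this gives

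$$(1-\theta)R_1-\theta R_1(\nu^{-1}MM^\top-I)P,$$

whose norm is at most $0.26\|R_1\|$.

The mode-2 term of $\mathcal D$ has linear contribution

$$-\theta\nu^{-1}P^\perp M\big(I\otimes(R_2+R_2^\top)\big)M^\top P.$$

The matrix $(I\otimes(R_2+R_2^\top))M^\top P$ has at most $r$ nonzero columns. They are the vectorized products $(R_2+R_2^\top)\mathcal T(a,:,:)$ for $a\le r$, each of norm at most $2\|R_2\|_F\,\mathsf F(\mathcal T)$. This contribution therefore has norm at most $CK_2n^{-1/2}\mathsf R(\mathcal T)$. The same holds for mode 3.

The quadratic term is at most $\|\mathcal D\|_F^2\le CK_1n^{-1/2}\mathsf R(\mathcal T)$. As $n\ge c_0^{-2}$, these estimates and (17) give

$$\mathsf R(\mathcal Y_j)\le\tfrac13\mathsf R(\mathcal T)+C2^{-j}n^{3/2}.$$

This proves the first line of (15) once $K_1\ge3C$.

By (10), (16) and (17), the left sides of the other two lines increase by at most $C(K_1+1)2^{-j}\sqrt n$ and $C(K_1+1)2^{-j}n^{3/2}$, respectively. They remain valid once $K_2\ge C(K_1+1)$. Choosing $K_1$, then $K_2$, then $c_0$ completes the induction.

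**Step 3: the eigenvectors.** Let $G=G_k(\mathcal Y_J)$. By (14) and (15), $\|G-\nu_JI-\Delta P\|\le\Delta/4$. Thus the top $r$ eigenvalues of $G$ are at least $\nu_J+3\Delta/4$, whereas $\|P^\perp GP^\perp\|\le\nu_J+\Delta/4$. Applying $P^\perp$ to the eigenvalue equation of a corresponding unit eigenvector $u$ gives

$$\|P^\perp u\|\le2\,\mathsf R(\mathcal Y_J)/\Delta\le2^{-J}.\qquad∎$$

### 4.3. Proof of Theorem 1

The outliers depend on the whole design, so they could carry information about $\mathcal X_\star$. We control this with the following lemma, proved by a standard Brownian embedding.

**Lemma 3** (Removing a carrier). *Let $\mathcal Z$ be a random carrier and let $\Theta$ be side information, with the same joint law under $\mathbb P$ and $\mathbb Q$. Given them, draw $\ell$ independent pairs $(g_i,\mathcal A_i)$ by (2), using carrier $\mathcal Z$ under $\mathbb P$ and carrier $0$ under $\mathbb Q$.*

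*A procedure sees $(\mathcal Z,\Theta,g)$ and adaptively chooses orthonormal tensors $\mathcal E_1,\mathcal E_2,\dots$. After each choice it observes $x_{i,s}=\langle\mathcal A_i,\mathcal E_s\rangle$ for all $i$. Suppose that always $\ell\sum_s\langle\mathcal Z,\mathcal E_s\rangle^2\le b^2$. If $0<b<a\le\sqrt\ell/2$, then every event $\mathscr F$ determined by what the procedure sees satisfies*

$$\mathbb Q(\mathscr F)\le e^{-a^2}\quad\Longrightarrow\quad\mathbb P(\mathscr F)\le e^{-(a-b)^2}.$$

*Proof.* Put $\zeta_s=\langle\mathcal Z,\mathcal E_s\rangle$, $t_s=\sum_{l\le s}\zeta_l^2$ and $h=b^2/\ell$. Under $\mathbb Q$, each new answer is standard normal. Under $\mathbb P$, Gaussian conditioning shows that, given the past, the new answers are independent with

$$x_{i,s}\sim N\Big(\frac{\zeta_s\,(g_i-\sum_{l<s}\zeta_lx_{i,l})}{1-t_{s-1}},\ 1-\frac{\zeta_s^2}{1-t_{s-1}}\Big).\tag{18}$$

Let $w_i$ be independent Brownian motions, with $g_i=w_i(1)$ under $\mathbb P$ and $g_i$ independent of $w_i$ under $\mathbb Q$. Answer query $s$ by $(w_i(t_s)-w_i(t_{s-1}))/\zeta_s$, or by a fresh normal variable if $\zeta_s=0$. By the Brownian bridge transition formula, this reproduces both laws. It uses the paths only on $[0,h]$.

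For $g$ and these paths, the likelihood ratio $\Lambda$ is that of $\ell$ standard normal pairs with correlation $\sqrt h$, relative to independent pairs. Take $\alpha=a/b$, so that $\alpha^2h\le1/4$. A Gaussian integral gives

$$\mathbb E_{\mathbb Q}\Lambda^\alpha=\big[(1-h)^{\alpha-1}(1-(\alpha-1)^2h)\big]^{-\ell/2}\le e^{\alpha(\alpha-1)b^2}.$$

By Hölder's inequality, $\mathbb P(\mathscr F)\le\exp\big((\alpha-1)b^2-(1-1/\alpha)a^2\big)=e^{-(a-b)^2}$. ∎

**Step 1: fixing the starting information.** On the event of Proposition 1, the rounded factors and the advice take one of at most

$$2^{L+3r^2(B+2)}\tag{19}$$

values. Fix one such value and the internal randomness of the method, and run the method with this fixed input on every data set. We bound the probability of

$$\mathscr F=\{\|\widehat{\mathcal X}-\mathcal X_\star\|_F<0.99\}\cap\{\|\Pi\mathcal Y_0\|_F\le K_0n/2\},$$

and take a union bound at the end.

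Let $\mathsf U_t$ be the span of the range of $P$ and all mode-1 query columns through round $t$. Define $\mathsf V_t,\mathsf W_t$ likewise. These spaces have dimension at most $d=r(T+1)$ and define increasing crosses $E_t$. We reveal $g$ at the start and all $P_{E_t}\mathcal A_i$ in round $t$. This determines $y$ and all requested contractions.

Let $\mathbb P_j$ be the law in which the carriers after batch $j$ are replaced by zero. The true law is $\mathbb P_J$.

**Step 2: simulating the decoy.** Since $\mathsf U_t,\mathsf V_t,\mathsf W_t$ contain the range of $P$, the projectors $P_{E_t}$ and $\Pi$ commute. Hence

$$P_{E_t}\frac{\Pi\mathcal Y_0}{K_0n}=\frac1{K_0n\sqrt m}\,\Pi\sum_{i\in I_0}z_i^0P_{E_t}\mathcal A_i\tag{20}$$

is determined by the revealed part of the clean batch.

We can therefore simulate the run under $\mathbb P_1$ using only queries to $I_0$. First draw the $g_i$ outside $I_0$ independently from $N(0,1)$. In round $t$, query $I_0$ on $E_t$ and compute (20). If its Frobenius norm exceeds $1/2$, halt and output zero. Otherwise, generate the new answers of $I_1$ from (18), which needs only (20). Give fresh standard normal answers for the other batches.

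Conditionally on $\mathcal X_\star$ and any clean batch with $\|\Pi\mathcal Y_0\|_F\le K_0n/2$, the simulation has exactly the law of the run under $\mathbb P_1$. So $\mathbb P_1(\mathscr F)$ is at most the probability that the simulation achieves error below $0.99$.

**Step 3: removing the signal.** Put $\rho^2=c_2n/m$, where the constant $c_2\le1$ is chosen below. Stop the simulation before answering the first round in which

$$\max\{\|P_{\mathsf U_t}U_\star\|,\ \|P_{\mathsf V_t}V_\star\|,\ \|P_{\mathsf W_t}W_\star\|\}>\rho.$$

Every answered round has $\|P_{E_t}\mathcal X_\star\|_F^2\le3\rho^4$. Let $\mathscr F'$ be the event that the simulation is stopped in this way or achieves error below $0.99$.

Let $\mathbb Q$ be the law in which the carrier of $I_0$ is zero. Under $\mathbb Q$, the unstopped simulation is independent of $\mathcal X_\star$. Its final spaces satisfy $\mathbb E\|P_{\mathsf U}U_\star\|_F^2\le rd/n\le\rho^2/4$ once $c_0$ is small relative to $c_2$. Also, error below $0.99$ requires $\langle\widehat{\mathcal X},\mathcal X_\star\rangle/\|\widehat{\mathcal X}\|_F>0.1$. Given everything else, this ratio is a centered 1-Lipschitz function of $U_\star$.

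Since $n\rho^2\ge c_2/c_0$ is large, (11) gives

$$\mathbb Q(\mathscr F')\le e^{-a^2},\qquad a=c_1\rho\sqrt n,$$

where $c_1\le1/2$ does not depend on $c_2$. Note that $a\le\sqrt n/2\le\sqrt{m_j}/2$ for all $j$.

Choose $c_2$ so that $b:=\sqrt{3m}\,\rho^2=\sqrt{3c_2}\,\rho\sqrt n\le a/4$. Lemma 3, applied to the stopped simulation, then yields

$$\mathbb P_1(\mathscr F)\le e^{-(3a/4)^2},\qquad a\asymp n/\sqrt m.$$

**Step 4: restoring the corrections.** For $j=2,\dots,J$, compare $\mathbb P_j$ with $\mathbb P_{j-1}$. Let $\Theta$ consist of $\mathcal X_\star$ and all batches other than $I_j$. It has the same law under both measures and determines $\mathcal Z_j$. The later batches are independent of $I_j$ under both measures. Hence Lemma 3 applies to batch $j$, with the bound $b_j$ of Lemma 2.

The assumption on $T$ gives

$$\sum_{j=2}^Jb_j\le CJ\sqrt{d/p}\le C\sqrt{c_0}\,n/\sqrt m\le a/4.$$

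Applying Lemma 3 successively, we obtain $\mathbb P_J(\mathscr F)\le e^{-a^2/4}$.

Finally, $T\ge1$ forces $B\le c_0n^2/m$, so (19) is at most $e^{a^2/8}$. The union bound and Proposition 1 prove the theorem. ∎

### 4.4. Proofs of Theorem 2 and Corollary 1

All events in this subsection hold with probability at least $1-Ce^{-cn}$. Put $g_i=\langle\mathcal A_i,\mathcal X_\star\rangle$, $e=z-g$ and $q=n+\bar pm\le2m$. Let $\gamma$ denote the expression in parentheses in (8).

**Step 1: the truncated responses.** The vector $e$ has at most $2pm$ nonzero entries. The discarded clean responses are at least as numerous as the retained outliers, and each is at least as large in magnitude. A union bound over at most $\exp(2q)$ supports gives

$$\|e\|\le2\max_{|I|=2pm}\|g_I\|\le C\sqrt q,\qquad|\langle e,g\rangle|\le Cq.$$

Also $|\|g\|^2-m|\le C\sqrt{mn}$ and $\|g\|\ge\sqrt m/2$. Condition on such a $g$.

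Use (12) with $\mathcal Z=\mathcal X_\star$. Put $\mathcal N(x)=m^{-1}\sum_ix_i\mathcal W_i$ and $N_k(x)=\mathcal M_k(\mathcal N(x))$. Then

$$\mathcal Y/\sqrt m=\beta\mathcal X_\star+\mathcal N(z),\qquad\beta=\langle z,g\rangle/m-\langle\mathcal N(z),\mathcal X_\star\rangle.$$

**Step 2: uniform noise bounds.** Let $x_\perp$ be the component of $x$ orthogonal to $g$. Simultaneously for all unit vectors $x$ with at most $2pm$ nonzero entries,

$$\begin{aligned}\|\mathcal N(x)\|&\le C\sqrt q/m,\\\|N_k(x)N_k(x)^\top-(n/m)^2I\|&\le C(n\sqrt q+q)/m^2,\\\|N_k(x_\perp)N_k(g)^\top\|&\le C\sqrt q\,\|N_k(g)\|/m.\end{aligned}\tag{21}$$

To see this, fix a support. Each left side is bounded by the norm of a multilinear form in at most four vectors, each of dimension at most $2q$. That norm is at most twice the maximum over $1/8$-nets, which contain $\exp(Cq)$ tuples.

At fixed arguments, the first form is Gaussian. The third is Gaussian given $\mathcal N(g)$, because $\mathcal N(x_\perp)$ is independent of $\mathcal N(g)$. The second is $m^{-2}$ times a sum of $n^2$ independent centered products of standard normal variables. Gaussian tails and Bernstein's inequality give (21) after a union bound over nets and supports.

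By (10), we have $\|\mathcal N(g)\|\le C\sqrt{n/m}$ and $\|N_k(g)\|\le Cn/\sqrt m$, and $N_k(g)N_k(g)^\top$ is within $Cn^{3/2}/m$ of $(n\|g\|/m)^2I$. Expand $z=g+e$, writing $e=\alpha g+e_\perp$ with $|\alpha|\le C$ in the cross terms. With $\nu=(n\|z\|/m)^2$, we get

$$\|N_k(z)N_k(z)^\top-\nu I\|\le C\Big(\frac{n^{3/2}}m+\frac{nq}{m^{3/2}}+\frac{q^2}{m^2}\Big)\le C\gamma.\tag{22}$$

We also get $\|\mathcal N(z)\|\le C\zeta$, where $\zeta=\sqrt{n/m}+\bar p\le C\sqrt\gamma$. Thus $|\langle\mathcal N(z),\mathcal T\rangle|\le C\zeta\|\mathcal T\|_F$ for every $\mathcal T$ of multilinear rank at most $r$. In particular, $|\beta-1|\le C\zeta$.

**Step 3: the HOSVD.** Let the columns of $Q$ be an orthonormal basis of the row space of $\mathcal M_k(\mathcal X_\star)$, and put $Y=\mathcal M_k(\mathcal Y)Q/\sqrt m$. Step 2 gives $\|N_k(z)Q\|\le C\zeta$, so

$$G_k(\mathcal Y)/m=YY^\top+N_k(z)(I-QQ^\top)N_k(z)^\top=YY^\top+\nu I+\Xi,\qquad\|\Xi\|\le C\gamma.$$

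Let $P_k$ project onto the top $r$ eigenvectors. Since $Y$ has rank at most $r$, the $(r+1)$-st eigenvalue of $YY^\top+\Xi$ is at most $\|\Xi\|$. Hence $\|(I-P_k)Y\|^2\le2\|\Xi\|$, and

$$\|(I-P_k)\mathcal M_k(\beta\mathcal X_\star)\|_F\le C\sqrt\gamma.$$

Now $(1-p)\mathcal X_0=(P_1,P_2,P_3)\cdot(\beta\mathcal X_\star+\mathcal N(z))$, and the projected noise has Frobenius norm at most $C\zeta$. Summing the three projection errors and using $|\beta-1|+p\le C\zeta$ proves (8).

For oblivious outliers, $z$ is independent of the $\mathcal W_i$. Then (10) improves (22) to $Cn^{3/2}/m$. Since $\zeta^2\le C(n^{3/2}/m+\bar p^2)$, the same argument removes the middle term. ∎

*Proof of Corollary 1.* Theorem 2 gives $\epsilon_0:=\|\mathcal X_0-\mathcal X_\star\|_F\le10^{-4}\sigma$. In the definition of $\operatorname{dist}$, choose $Q_1=U_0^\top U_\star$ and similarly $Q_2,Q_3$. Each of the first three terms is at most $\epsilon_0^2$, which also implies $\|Q_k^{-1}\|^2\le4/3$. Since

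$$\mathcal C_0-(Q_1,Q_2,Q_3)\cdot\mathcal C_\star=(U_0^\top,V_0^\top,W_0^\top)\cdot(\mathcal X_0-\mathcal X_\star),$$

the last term is at most $(4/3)^3\epsilon_0^2$. Thus $\operatorname{dist}(F_0,F_\star)\le3\epsilon_0$.

It remains to check the hypotheses on $f$, as in [1, Proposition 1]. For $I=S$ and $I=S^c$, symmetrization, contraction and Gaussian concentration give

$$\Big|\sum_{i\in I}|\langle\mathcal A_i,\mathcal T\rangle|-\sqrt{2/\pi}\,|I|\Big|\le C\sqrt{mn}$$

for all $\mathcal T$ of unit Frobenius norm and multilinear rank at most $2r$, because this set has Gaussian width $O(\sqrt n)$. Here $p\le1/4$ and $n/m\le c_0$. The triangle inequality therefore gives $L_f=0.8$ and $\mu_f=0.39$ for all outlier values on $S$, and Fact 1 applies. ∎

### 4.5. Proof of Theorem 3

After permuting modes, let $u$ be a unit left singular vector of $X=\mathcal M_1(\mathcal X_\star)$ with singular value $\sigma$. Use (2) and (3) with a single batch of outliers, of size $m_1=\lfloor pm/8\rfloor\ge n$.

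The hypotheses give $m\sigma^2\le n^2$. By Lemma 1 and (10), $\|\mathcal M_1(\mathcal Y_0)^\top u\|\le K_3n$ with probability at least $1-Ce^{-cn}$, for a constant $K_3$. On this event choose

$$\mathcal Z_1=-\mathcal Y_0\times_1uu^\top/(K_3n),$$

and otherwise choose zero. Writing $H_j=\mathcal M_1(\mathcal H_j)$, Lemma 1 gives

$$\mathcal M_1(\mathcal Y)=D(\lambda X+\eta_0H_0)+\eta_1H_1,\qquad D=I-\delta uu^\top,$$

where $\delta\asymp p\sqrt m/n\le\sqrt{c_0}$. Put $\Delta=(2\delta-\delta^2)\eta_0^2n^2\asymp pn\sqrt m$. By (10),

$$G_1(\mathcal Y)-\nu_1I=\big(\lambda^2DXX^\top D-\Delta uu^\top\big)+\Xi,\qquad\|\Xi\|\le C(n^{3/2}+\sqrt{mn}).$$

The hypotheses imply $\|\Xi\|\le\Delta/10$ and $\lambda^2\sigma^2\le\Delta/2$. The matrix in parentheses has eigenvector $u$ with eigenvalue at most $-\Delta/2$, and is positive semidefinite on $u^\perp$. The top $r$ eigenvalues of the left side are therefore at least $-\Delta/10$.

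Multiplying the identity by $U_0^\top$ on the left and $u$ on the right gives

$$\|U_0^\top u\|\le\frac{\Delta/10}{\Delta/2-\Delta/10}=\frac14.$$

Both $\|\mathcal X_0-\mathcal X_\star\|_F$ and $\operatorname{dist}(F_0,F_\star)$ are at least $\|(I-U_0U_0^\top)X\|_F\ge\sigma\sqrt{15}/4>0.9\sigma$. ∎

## 5. CONCLUSIONS

For fixed rank, bounded condition number and a small constant fraction of adversarial values, the dimension-free guarantee of [1] becomes global at $m\asymp n^2$. With the same initializer stored to logarithmic precision, no change of loss, preconditioner or step size within the factored model lowers this exponent.

Theorem 1 does not assert hardness for all polynomial-time algorithms. It leaves room for other initializers and for methods that recompute a full HOSVD at each iteration. We also do not claim that its iteration bound is tight. It would be interesting to sharpen that bound, to remove the rounding assumption, and to treat tensors of order $K$, where we conjecture that $p^2n^{K-1}$ replaces $p^2n^2$.
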